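# Polynomial growth exponents for condition numbers of block Toeplitz matrices with rational symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

If a scalar rational symbol has a single zero on the unit circle, of order $\beta$, then the condition numbers of its Toeplitz matrices grow either like $n^\beta$ or at least exponentially. We determine which exponents replace $\beta$ in the block case. Suppose that the determinant of a rational matrix symbol has a single zero on the circle, of order $\beta$, with partial multiplicities $m_1\ge\dots\ge m_g$. For $g=1$ the only possible exponent is $\beta$. For $g\ge2$ the possible exponents, over all block sizes, are exactly the integers from $m_1$ to $m_1+\sum_j\lfloor m_j^2/4\rfloor-\varepsilon$, where $\varepsilon\in\{0,1\}$ is given by a parity rule. Each of them occurs for block tridiagonal matrices with blocks of size $\beta$. The largest exponent is thus $\beta^2/4+O(\beta)$. For every $\beta\ge4$, an exponent of at least $2\beta-3$ occurs already with $2\times2$ blocks. The upper bounds persist under corner corrections and, in a density sense, for several zeros.

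## 1 Introduction

Let $A$ be an $N\times N$ rational matrix function without poles on the unit circle $\mathbb T$, with Fourier coefficients $\hat A_k$. We study the spectral condition numbers $\kappa(T_n(A))$ of the block Toeplitz matrices $T_n(A)=(\hat A_{j-k})_{j,k=0}^{n-1}$ when $\det A$ vanishes somewhere on $\mathbb T$, but not identically.

For $N=1$ and a single zero of order $\beta$, the condition numbers grow like $n^\beta$ or at least exponentially. This is due to Amodio and Brugnano [1] for band matrices and to Böttcher and Grudsky [3] for rational symbols. Bogoya, Böttcher, Ferrari, Grudsky and Serra-Capizzano [2] recently took up the block case, which governs the stability of space-time isogeometric (IgA) methods with splines of intermediate regularity. They distinguish bounded, polynomial and exponential growth, and they use the Smith form to prove a polynomial bound for a class of block triangular matrices [2, Theorem 3.7]. Nonnegative definite matrix symbols were treated earlier by Serra-Capizzano [11]. For a single zero, the exponent in all these situations is the largest partial multiplicity of the zero.

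This leads to a question that we have not found in the literature: *when the growth is polynomial, which exponents are possible?* One might expect the largest partial multiplicity, or at worst the order $\beta$ of the zero of $\det A$. Both guesses are wrong. The symbol

$$
A(t)=\begin{pmatrix}t^{-1}-2&-1&-t&-t\\-1&t^{-1}-1&-t&0\\1&1&1&t\\-1&0&-t&1-t\end{pmatrix}\tag{1.1}
$$

has determinant $t^{-2}(1-t)^4$, and yet $\kappa(T_n(A))$ grows like $n^5$.

To state the answer, let $\mathbf m=(m_1,\dots,m_g)$ be a list of positive integers with sum $\beta$ and largest member $m_1$. Put

$$
Q=\sum_{j=1}^g\Big\lfloor \frac{m_j^2}4\Big\rfloor,\qquad
\nu^*(\mathbf m)=\begin{cases}m_1&\text{if }g=1,\\ m_1+Q-\varepsilon&\text{if }g\ge2,\end{cases}\tag{1.2}
$$

where $\varepsilon=0$ if $m_1$ and at least one $m_j$ with $j\ge2$ are odd, and $\varepsilon=1$ otherwise.

## Main novelties

In the first three items, $\det A$ has a single zero on $\mathbb T$, of order $\beta$ and with partial multiplicities $\mathbf m$.

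- If the growth is polynomial, its exponent is an integer between $m_1$ and $\nu^*(\mathbf m)$ (Theorem 3.2). In particular, the scalar law holds for every block size when the symbol has a one-dimensional kernel at the zero.
- Every integer in this range is attained by block tridiagonal matrices with $N=\beta$ (Theorem 4.3). For $\beta=1,2,3,\dots$ the largest exponents are $1,2,3,5,7,11,14,19,\dots$, a sequence of quadratic growth (Corollary 4.4).
- For every $N\ge2$ and $\beta\ge2N$, there are band matrices with blocks of size $N$ whose exponent is at least $N\beta-N^2+N-1$ (Theorem 4.5).
- For several zeros, the same upper bound holds for the exponent seen at most sizes $n$ (Theorem 3.3).

The proofs begin by reducing the matrices to a boundary matrix of fixed size. Reductions of this kind are familiar from determinant formulas, state space theory and eigenvalue problems [5, 6, 8, 13], and ours is only a tool. The case $g=1$ rests on Pólya's interpolation theorem [9]. For the extremal examples we linearize a determinant at a point where it vanishes identically. This idea comes from the pole placement problem of control theory; see Wang [12] and Rosenthal, Schumacher and Willems [10].

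Section 2 contains the reduction, and Section 3 the upper bounds. Section 4 constructs band matrices that attain them. Section 5 treats two examples and the IgA matrices of [2], and Section 6 lists open problems.

## 2 Preliminaries

Throughout, $A$ is rational without poles on $\mathbb T$, and $\det A\not\equiv0$ has $\beta\ge1$ zeros on $\mathbb T$, counted with multiplicity. We put $\tilde A(t)=A(1/t)$, and we write $T(A)$ and $L(A)$ for the matrix $(\hat A_{j-k})$ indexed by $\mathbb N_0$ and by $\mathbb Z$, respectively. Let $P_nx=(x_0,\dots,x_{n-1})$ and $W_nx=(x_{n-1},\dots,x_0)$. We allow corner corrections and consider

$$
\mathcal A_n=T_n(A)+P_nC_0P_n+W_nC_1W_n,\tag{2.1}
$$

where $C_0,C_1$ are fixed infinite matrices with finitely many nonzero entries.

The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$ under consideration. Clearly $\|\mathcal A_n\|\asymp1$. A singular matrix has condition number $\infty$. Finally, $D$ denotes differentiation and $\Pi_k$ the polynomials of degree at most $k$.

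### 2.1 Partial multiplicities

At a zero $t_0\in\mathbb T$ of $\det A$, the local Smith form [7] reads

$$
A(t_0e^{-z})=B_1(z)\Lambda(z)B_2(z),\qquad \Lambda(z)=\operatorname{diag}(z^{\mu_1},\dots,z^{\mu_N}),
$$

with $B_1,B_2$ analytic and invertible at $z=0$. The positive $\mu_j$ are the *partial multiplicities* at $t_0$. There are $\dim\ker A(t_0)$ of them, and their sum is the order of the zero. We collect the partial multiplicities at all zeros on $\mathbb T$ in one list $\mathbf m$, with $m_1$ the largest.

Let $E_A$ be the space of solutions of $L(A)v=0$ of the form $v_k=\sum_it_i^{-k}p_i(k)$, where the $t_i$ are the zeros on $\mathbb T$ and the $p_i$ are vector polynomials. Let $\tau$ be the shift, $(\tau v)_k=v_{k+1}$. Fix $\alpha>0$ so small that the annulus $e^{-2\alpha}\le|t|\le e^{2\alpha}$ contains no pole of $A$ and no further zero of $\det A$.

**Lemma 2.1.** *The space $E_A$ has dimension $\beta$. The shift on $E_A$ has the eigenvalues $t_i^{-1}$, and the sizes of its Jordan blocks are the partial multiplicities. Moreover, there are matrix sequences $\Phi$ and $K$ such that*

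$$
(L(A)\Phi)_k=\delta_{k0}I,\qquad \Phi_k=\mathbf 1_{k\ge0}K_k+O(e^{-2\alpha|k|}),
$$

*and the columns of $K$ together with their shifts span $E_A$.*

*Proof.* The operator $L(A)$ maps $t_0^{-k}p(k)$ to $t_0^{-k}(A(t_0e^{-D})p)(k)$. This vanishes if and only if, for every $j$, the $j$th component of $B_2(D)p$ has degree less than $\mu_j$. The first two assertions follow.

Let $\Phi_k$ be the Laurent coefficients of $A^{-1}$ on $|t|=e^{-2\alpha}$. Moving the contour to $|t|=e^{2\alpha}$ when $k\ge0$ gives the asserted expansion, with

$$
K_k=\sum_it_i^{-k}\operatorname*{Res}_{z=0}\ e^{kz}A(t_ie^{-z})^{-1}.
$$

The span of the shifted columns splits according to the eigenvalues of $\tau$, and each part is invariant under differentiation of the polynomial factor. The part belonging to $t_0$ therefore consists of the sequences $t_0^{-k}\operatorname{Res}e^{kz}B_2^{-1}\Lambda^{-1}B_1^{-1}f$, where $f(z)$ is any vector polynomial. Since $B_1^{-1}f$ can have any finite jet at $0$, these are exactly the solutions found above. ∎

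By the Cayley–Hamilton theorem, any $\beta$ consecutive entries determine an element of $E_A$, and any $\beta$ consecutive shifts of the columns of $K$ span $E_A$.

### 2.2 Boundary pairs

Let $\tau$ be an invertible operator on a space $E$ of dimension $\beta$. A *boundary pair* consists of linear maps $\mathcal L:E\to\mathbb C^a$ and $\mathcal R:E\to\mathbb C^b$ with $a+b=\beta$. Put

$$
M(n)=\begin{pmatrix}\mathcal L\\ \mathcal R\tau^n\end{pmatrix}.
$$

If $M(n)$ is invertible, then $\Theta_n=M(n)^{-1}\binom{\mathcal L}{0}$ is the projection onto $\ker(\mathcal R\tau^n)$ along $\ker\mathcal L$. We then set

$$
\gamma_n=\max_{x,y\in\{0,\dots,n\}}\big(\|\tau^x\Theta_n\tau^{-y}\|+\|\tau^x(I-\Theta_n)\tau^{-y}\|\big).
$$

Now let $\tau$ be unipotent with Jordan blocks of sizes $\mathbf m$; we say that $\tau$ has *type* $\mathbf m$. Then

$$
d(n)=\det M(n),\qquad H(x,y,n)=\tau^x\operatorname{adj}M(n)\binom{\mathcal L}{0}\tau^{-y}
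$$

are polynomials. We call the pair *regular* if $d\not\equiv0$, and we define its *exponent* by

$$
\nu=\max\{m_1,\ 1+\deg H-\deg d\},\tag{2.2}
$$

where $\deg H$ is the total degree. Since $\tau^x\Theta_n\tau^{-y}=H/d$ and $\tau^{x-y}$ has degree $m_1-1$, a regular pair satisfies

$$
\gamma_n\asymp n^{\nu-1}.\tag{2.3}
$$

In particular, $\nu$ depends only on $\tau$, $\ker\mathcal L$ and $\ker\mathcal R$.

### 2.3 From block Toeplitz matrices to boundary pairs

Let $X$ be the space of sequences with $\|x\|_X^2=\sum_{k\ge0}e^{2\alpha k}|x_k|^2<\infty$. On $X$ consider

$$
\mathcal T_0=T(A)+C_0,\qquad \mathcal T_1=T(\tilde A)+C_1.
$$

These operators are similar to finite rank perturbations of the Toeplitz operators on $\ell^2$ with symbols $A(e^\alpha t)$ and $A(e^{-\alpha}/t)$. A Toeplitz operator with a continuous invertible symbol is Fredholm, and its index is minus the winding number of the determinant [4]. By the argument principle, the indices of $\mathcal T_0$ and $\mathcal T_1$ add up to $-\beta$.

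For a two-sided sequence $v$ of at most polynomial growth, define

$$
\Gamma_0v=\Big(\sum_{k<0}\hat A_{j-k}v_k\Big)_{j\ge0}-C_0(v_0,v_1,\dots),\qquad
\Gamma_1v=\Big(\sum_{k\ge0}\hat A_{-1-j-k}v_k\Big)_{j\ge0}-C_1(v_{-1},v_{-2},\dots).
$$

Since $\hat A_k=O(e^{-2\alpha|k|})$, there are constants $C,k_0$ with

$$
\|\Gamma_0v\|_X\le C\sum_{k\le k_0}e^{2\alpha k}|v_k|,\qquad \|\Gamma_1v\|_X\le C\sum_{k\ge-k_0}e^{-2\alpha k}|v_k|.\tag{2.4}
$$

Suppose that $\mathcal T_0$ and $\mathcal T_1$ are injective. Their cokernels then have dimensions $a$ and $b$ with $a+b=\beta$. Let $\mathcal Lv$ and $\mathcal Rv$ be the classes of $\Gamma_0v$ and $\Gamma_1v$ in these cokernels. The restrictions of $\mathcal L,\mathcal R$ to $E_A$ form *the boundary pair of* $\{\mathcal A_n\}$.

For $v\in E_A$ we have $\mathcal T_0(v_0,v_1,\dots)=-\Gamma_0v$. So $\mathcal Lv=0$ means that $(v_0,v_1,\dots)$ differs by an element of $X$ from a solution of $\mathcal T_0\xi=0$. The condition $\mathcal Rv=0$ has the same meaning for $(v_{-1},v_{-2},\dots)$ and $\mathcal T_1$.

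**Proposition 2.2.** *If $\mathcal T_0$ or $\mathcal T_1$ is not injective on $X$, then $\kappa(\mathcal A_n)\ge ce^{\alpha n}$ for some $c>0$. Otherwise the following hold for large $n$.*

(a) *If $M(n)$ is singular, then $\kappa(\mathcal A_n)\ge e^{\alpha n/2}$.*

(b) *If $M(n)$ is invertible and $\gamma_n\le e^{\alpha n/2}$, then $\kappa(\mathcal A_n)\asymp n\gamma_n$.*

*Proof.* For $z\in X$ we have

$$
\mathcal A_nP_nz=P_n\mathcal T_0z+O(e^{-\alpha n}\|z\|_X),\qquad \mathcal A_nW_nz=W_n\mathcal T_1z+O(e^{-\alpha n}\|z\|_X).
$$

This proves the first assertion. Now let both operators be injective. For large $n$,

$$
\mathcal A_nP_nv=P_nL(A)v-P_n\Gamma_0v-W_n\Gamma_1\tau^nv.
$$

If $\mathcal Lv=0$ and $\mathcal R\tau^nv=0$, we can solve $\mathcal T_0z_0=\Gamma_0v$ and $\mathcal T_1z_1=\Gamma_1\tau^nv$ in $X$. The solutions satisfy $\|z_i\|_X\le C\omega(v)$, where $\omega(v)=\|\Gamma_0v\|_X+\|\Gamma_1\tau^nv\|_X$. The vector $v^\sharp=P_nv+P_nz_0+W_nz_1$ then satisfies

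$$
\mathcal A_nv^\sharp=P_nL(A)v+O(e^{-\alpha n}\omega(v)).\tag{2.5}
$$

(a) Take a unit vector $v\in E_A$ in the kernel of $M(n)$. On $E_A$ we have $\|\tau^k\|\le Cn^\beta$ for $|k|\le n$. Hence $\omega(v)\le Cn^\beta$, and one of the $\beta$ entries of $v$ following position $\lfloor n/2\rfloor$ has norm at least $cn^{-\beta}$. The two corrections are exponentially small there, so $\|v^\sharp\|\ge cn^{-\beta}/2$. Now (2.5) gives (a).

(b) The maps $\mathcal L,\mathcal R$ on $E_A$ are onto. With fixed right inverses $\mathcal L^+,\mathcal R^+$ we have

$$
M(n)^{-1}(f_0,f_1)=\Theta_n\mathcal L^+f_0+(I-\Theta_n)\tau^{-n}\mathcal R^+f_1.
$$

Thus $\|\tau^xM(n)^{-1}\|\le C\gamma_n$ for $0\le x\le n$.

For $0\le y<n$ and a unit vector $\xi\in\mathbb C^N$, put

$$
v^0=\tau^{-y}\Phi\xi-(I-\Theta_n)\tau^{-y}K\xi=\tau^{-y}(\Phi-K)\xi+\Theta_n\tau^{-y}K\xi.
$$

By (2.4), the first expression gives $\mathcal Lv^0=O(e^{-\alpha y})$, and the second gives $\mathcal R\tau^nv^0=O(e^{-\alpha(n-y)})$. The sequence $v=v^0-M(n)^{-1}(\mathcal Lv^0,\mathcal R\tau^nv^0)$ satisfies both boundary conditions, and $\omega(v)\le C\gamma_n$.

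Let $Y_n$ be the matrix whose columns are the vectors $v^\sharp$ for all $y$ and all standard basis vectors $\xi$. By (2.5), $\mathcal A_nY_n=I+o(1)$, so $\kappa(\mathcal A_n)\asymp\|Y_n\|$. With $\theta(x)=e^{-\alpha x}+e^{-\alpha(n-x)}$, the $(x,y)$ block of $Y_n$ is

$$
G_n(x,y)+O\big(e^{-\alpha|x-y|}+\gamma_n\theta(x)+\gamma_n\theta(y)\big),
$$

where

$$
G_n(x,y)=\begin{cases}F^+(x,y):=(\Theta_n\tau^{-y}K)_x,&x\ge y,\\ F^-(x,y):=((\Theta_n-I)\tau^{-y}K)_x,&x<y.\end{cases}
$$

The error has Frobenius norm $O(\sqrt n\,\gamma_n)$, and clearly $\|G_n\|\le Cn\gamma_n$. It remains to prove $\|G_n\|\ge cn\gamma_n$.

The two off-diagonal quarters of $G_n$ have rank at most $\beta$, so their spectral and Frobenius norms are comparable. The entries of $F^\pm$ are combinations of the functions $t_i^{-x}t_j^{y}(x/n)^k(y/n)^l$ with $k,l<\beta$. On either quarter, the Gram matrix of these functions divided by $n^2$ tends to a positive definite matrix. Indeed, equal frequencies give Riemann sums, and distinct frequencies are asymptotically orthogonal by summation by parts. Therefore

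$$
\|G_n\|\ge cn\max_{0\le x,y\le2n}\big(\|F^+(x,y)\|+\|F^-(x,y)\|\big).
$$

By the remark after Lemma 2.1, this maximum is at least a constant times $\gamma_n$. ∎

## 3 Theoretical results

This section contains the upper bounds for the exponent.

### 3.1 The exponent of a boundary pair

Every unipotent operator of type $\mathbf m$ is similar to the translation $(\tau u)(s)=u(s+1)$ on

$$
E=\Pi_{m_1-1}\times\dots\times\Pi_{m_g-1}.\tag{3.1}
$$

On this space we use the coordinates $u_j^{(c)}(0)$, indexed by the pairs $(j,c)$ with $0\le c<m_j$.

We need the following theorem of Pólya [9]. Prescribe $m$ values of a polynomial and its derivatives at two distinct points. These data determine a unique element of $\Pi_{m-1}$ if and only if, for each $k\le m$, at least $k$ of them involve derivatives of order less than $k$.

**Proposition 3.1.** *Every regular boundary pair for an operator of type $\mathbf m$ has exponent at most $\nu^*(\mathbf m)$. If $g\ge2$ and $\deg d<Q$, then $\deg H\le\nu^*(\mathbf m)-1$.*

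*Proof.* Let $p_j\in E$ have $j$th component $s^{m_j-1}/(m_j-1)!$ and all other components zero. Put $H_{ij}=(Hp_j)_i(0)$. The matrix entries of $H$ are the derivatives $\partial_x^c(-\partial_y)^{c'}H_{ij}$, so $\deg H=\max\deg H_{ij}$.

The polynomial $-H_{ij}$ is the determinant of $M(n)$ bordered by the column $(\mathcal L\tau^{-y}p_j,0)$, the row $u\mapsto u_i(x)$, and a zero in the corner. Thus $d$ and $H_{ij}$ are alternating multilinear functions of the rows of $\mathcal L$, and also of the rows of $\mathcal R$. Consequently,

$$
d=\sum_{S,S'}\mathcal L_S\mathcal R_{S'}\,d^{S,S'},\qquad H_{ij}=\sum_{S,S'}\mathcal L_S\mathcal R_{S'}\,H_{ij}^{S,S'}.\tag{3.2}
$$

Here $\mathcal L_S$ and $\mathcal R_{S'}$ are the maximal minors with column sets $S$ and $S'$. The superscripts refer to the pair whose rows are the coordinate functionals in $S$ and $S'$.

For such a pair, the entry of $M(n)$ in a row of order $c$ and a column of order $c'$ is homogeneous of degree $c'-c$. In the border, the corresponding degrees are $m_j-1-c$ and $c'$. Hence $d^{S,S'}$ and $H_{ij}^{S,S'}$ are homogeneous of degrees $w$ and $w+m_j-1$, where

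$$
w=\sum_lw_l,\qquad w_l=\binom{m_l}2-\sum_{(l,c)\in S}c-\sum_{(l,c)\in S'}c.
$$

If $S$ and $S'$ contain $r_l$ and $r_l'$ coordinates of the $l$th component, then

$$
w_l\le r_lr_l'+\binom{m_l}2-\binom{r_l+r_l'}2.\tag{3.3}
$$

Equality holds exactly when the orders are $0,\dots,r_l-1$ and $0,\dots,r_l'-1$.

**Case $g=1$.** Let $S_0,S_0'$ be the pivot columns in the row echelon forms of $\mathcal L,\mathcal R$. If $\mathcal L_S\ne0$, then for each $k$ the $k$th smallest order in $S$ is at least the $k$th smallest order in $S_0$. The same holds for $\mathcal R$.

Since $d\not\equiv0$, some $(S,S')$ with $\mathcal L_S\mathcal R_{S'}\ne0$ satisfies Pólya's condition. Lowering the orders preserves this condition, so $d^{S_0,S_0'}\ne0$. Every other term in (3.2) has smaller $w$. Hence $\deg H\le\deg d+m_1-1$ and $\nu=m_1$.

**Case $g\ge2$.** The polynomials $d^{S,S'}$ and $H_{ii}^{S,S'}$ vanish unless $r_l+r_l'=m_l$ for all $l$. By (3.3),

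$$
\deg d\le Q,\qquad \deg H_{ii}\le Q+m_i-1.
$$

For $i\ne j$, the polynomial $H_{ij}^{S,S'}$ vanishes unless $r_l+r_l'$ equals $m_i-1$ for $l=i$, equals $m_j+1$ for $l=j$, and equals $m_l$ otherwise. In that case (3.3) gives

$$
w_i\le\Big\lfloor\frac{m_i^2}4\Big\rfloor+\Big\lfloor\frac{m_i-1}2\Big\rfloor,\qquad
w_j+m_j-1\le\Big\lfloor\frac{m_j^2}4\Big\rfloor+\Big\lfloor\frac{m_j-1}2\Big\rfloor.
$$

Therefore

$$
\deg H_{ij}\le Q+\lfloor(m_i-1)/2\rfloor+\lfloor(m_j-1)/2\rfloor.\tag{3.4}
$$

In all cases $\deg H\le Q+m_1-1$. This settles the case $\varepsilon=0$. It also shows that $\nu=m_1$ whenever $\deg d=Q$. Note that $m_1\le\nu^*(\mathbf m)$, because $\varepsilon=1$ forces $Q\ge1$.

It remains to gain one degree when $\varepsilon=1$ and $\deg d<Q$. Now either $m_1$ is even or it is the only odd member of $\mathbf m$. The right side of (3.4) is then at most $Q+m_1-2$. So only the terms with $w=Q$ in those $H_{ii}$ with $m_i=m_1$ need attention.

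In such a term, every component carries a two-point Hermite interpolation problem with $r_l\in\{\lfloor m_l/2\rfloor,\lceil m_l/2\rceil\}$. These problems are decoupled and uniquely solvable. Hence $H_{ii}^{S,S'}/d^{S,S'}$ depends only on $r_i$.

The number $r_i$ is the same in all these terms. This is clear if $m_1$ is even, and otherwise it follows from $\sum_lr_l=a$. The part of $H_{ii}$ of degree $Q+m_1-1$ is therefore a multiple of the part of $d$ of degree $Q$, which is zero. ∎

### 3.2 Determinants with one zero on $\mathbb T$

**Theorem 3.2.** *Suppose that $\det A$ has a single zero on $\mathbb T$, with partial multiplicities $\mathbf m$, and let $\mathcal A_n$ be given by (2.1). Unless $\kappa(\mathcal A_n)$ grows at least exponentially,*

$$
\kappa(\mathcal A_n)\asymp n^\nu\quad\text{for an integer }\nu\text{ with}\quad m_1\le\nu\le\nu^*(\mathbf m).
$$

*Proof.* By Proposition 2.2 we may assume that $\mathcal T_0$ and $\mathcal T_1$ are injective. If the zero is $t_0$, then $t_0\tau$ is unipotent of type $\mathbf m$ on $E_A$. Replacing $\tau$ by $t_0\tau$ changes neither the invertibility of $M(n)$ nor $\gamma_n$. If $d\equiv0$, Proposition 2.2(a) gives exponential growth. Otherwise apply (2.3) and Propositions 2.2(b) and 3.1. ∎

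### 3.3 Determinants with several zeros on $\mathbb T$

With several zeros, the condition numbers behave irregularly even for $N=1$; see [2, Section 3.2]. The bound (1.2) still applies to most sizes.

**Theorem 3.3.** *Let $\mathbf m$ list the partial multiplicities at all zeros of $\det A$ on $\mathbb T$. There is an integer $\mu\ge1$ such that on each residue class modulo $\mu$ one of the following holds.*

(a) *$\kappa(\mathcal A_n)$ grows at least exponentially.*

(b) *There is an integer $\nu$ with $m_1\le\nu\le\nu^*(\mathbf m)$ such that, for every $\eta>0$, we have $\kappa(\mathcal A_n)\asymp n^\nu$ on a subset of the class of lower relative density at least $1-\eta$.*

*Proof.* Again assume that $\mathcal T_0$ and $\mathcal T_1$ are injective. On $E_A$ write $\tau=Z\tau_0$ with commuting factors, $Z$ diagonalizable and $\tau_0$ unipotent. The closure of $\{Z^n\}$ is a compact abelian Lie group. Let $\mu$ be its number of components. By the Kronecker–Weyl theorem, $Z^n$ is equidistributed in one component as $n$ runs through a residue class.

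For $z$ in this component, let $d_z$ and $H_z$ belong to the pair $(\mathcal L,\mathcal Rz)$ and the operator $\tau_0$. For $z=Z^n$ this pair gives the original $M(n)$, and it gives $\gamma_n$ up to bounded factors. The coefficients of $d_z$ and $H_z$ are real analytic in $z$. Each of them therefore vanishes identically or only on a null set.

If $d_z\equiv0$ for all $z$ in the component, then (a) holds by Proposition 2.2(a). Otherwise both degrees are maximal on an open set of full measure. The pairs there have a common exponent $\nu$, to which Proposition 3.1 applies, and (2.3) is uniform on compact subsets. Choose a compact subset whose interior has measure greater than $1-\eta$, and apply equidistribution and Proposition 2.2(b). ∎

## 4 Block Toeplitz band matrices with large exponents

By (2.2), a large exponent requires that many coefficients of $d$ cancel while $H$ keeps a high degree. We first find a pair for which all coefficients of $d$ cancel, and near which $d$ can be prescribed freely. We then convert boundary pairs into symbols.

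### 4.1 A singular pair and its perturbations

We work on the space (3.1) with $g\ge2$. Choose splittings $m_j=k_j+l_j$ with $k_j\ge1$ and $l_j\ge0$ such that

$$
\delta_j:=k_j-1-l_j\ge0\quad(j=1,2),\qquad k_j\le k_1\quad(j\ge3).
$$

Put $\delta_-=\min(\delta_1,\delta_2)$, $\delta_+=\max(\delta_1,\delta_2)$ and $\sigma=\sum_jk_jl_j$. Take distinct nonzero real *nodes* $s_{j,i}$, $1\le i\le l_j$, and let

$$
q_j(s)=\prod_{i=1}^{l_j}(s-s_{j,i}),\qquad \Delta=\prod_jq_j^{k_j}.
$$

Thus $\deg\Delta=\sigma$. Define

$$
\lambda_1(n)=n^{\delta_-}q_1(n),\qquad\lambda_2(n)=-n^{\delta_-}q_2(n),\qquad\lambda_j=1\quad(j\ge3).
$$

Since $\deg\lambda_j\le k_j-1$, there are real functionals $\ell_j$ on $\Pi_{m_j-1}$ with

$$
\ell_j\big(q_j(s)(s-n)^{k_j-1}\big)=(k_j-1)!\,\lambda_j(n)\quad\text{for all }n.\tag{4.1}
$$

This identity fixes $\ell_j$ on $q_j\Pi_{k_j-1}$, and any real extension may be used.

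Let $\mathcal L^\circ$ have the row $\sum_j\ell_j(u_j)$, which we label $0$, and the rows $u_j(s_{j,i})$, which we label $(j,i)$. For real $h\neq0$ put $D_h=(e^{hD}-I)/h$, and put $D_0=D$. Let $\mathcal R_h$ have the rows $(D_h^cu_j)(0)$ with $0\le c<k_j$, except that the two rows with $(j,c)=(1,k_1-1)$ and $(2,k_2-1)$ are replaced by their difference. The total number of rows is $\beta$.

**Proposition 4.1.** *Let $f$ be a real polynomial of degree at most $\sigma+\delta_+$. For all small real $\eta$ and $h$ there is a real $\mathcal L$, tending to $\mathcal L^\circ$ as $(\eta,h)\to0$, such that the pair $(\mathcal L,\mathcal R_h)$ satisfies*

$$
d=\eta f,\qquad \deg H\ge\sigma+\delta_-+m_1-1.
$$

*Proof.* **Step 1: a bound for $\deg d$.** A nonzero maximal minor of $\mathcal R_h$ uses $k_j$ columns from each component $j$, except that one of the first two components contributes $k_j-1$ columns. Since $(k_j-1)(l_j+1)=k_jl_j+\delta_j$, formulas (3.2) and (3.3) show that $d\in\Pi_{\sigma+\delta_+}$ for all $\mathcal L$ and $h$.

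**Step 2: the adjugate at $(\mathcal L^\circ,\mathcal R_0)$.** Let $M=M(n)$ belong to this pair, with $n$ not a node. Form $\hat M$ by replacing row $0$ with $u\mapsto u_1^{(k_1-1)}(n)$. After a row operation, $\hat M$ is a direct sum of Hermite interpolation problems. The $j$th problem has the simple nodes $s_{j,i}$ and the $k_j$-fold node $n$. The confluent Vandermonde formula gives $\det\hat M=c_0\Delta(n)$ with a constant $c_0\ne0$.

Define $\hat u\in E$ by

$$
\hat u_j(s)=\frac{q_j(s)(s-n)^{k_j-1}}{(k_j-1)!\,q_j(n)}\quad(j=1,2),\qquad \hat u_j=0\quad(j\ge3).
$$

Then $\hat M\hat u=\mathbf e_0$, the unit vector of row $0$. By (4.1), $M\hat u=0$, so $d\equiv0$. The cofactors of row $0$ are the same for $M$ and $\hat M$. Hence $(\operatorname{adj}M)\mathbf e_0=c_0\Delta(n)\hat u$.

Next put

$$
\psi_{j,i}(s)=\frac{q_j(s)}{(s-s_{j,i})\,q_j'(s_{j,i})}\Big(\frac{s-n}{s_{j,i}-n}\Big)^{k_j},\qquad f_{j,i}(n)=\ell_j(\psi_{j,i}).
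$$

If $\psi_{j,i}$ is placed in the $j$th component, then $M$ maps it to $f_{j,i}\mathbf e_0+\mathbf e_{j,i}$. Since $(\operatorname{adj}M)M=0$, we obtain

$$
\operatorname{adj}M\binom z0=c_0\Delta(n)\Big(z_0-\sum_{j,i}z_{j,i}f_{j,i}(n)\Big)\hat u.\tag{4.2}
$$

**Step 3: the differential of $\mathcal L\mapsto d$ is onto $\Pi_{\sigma+\delta_+}$.** Perturb the rows of $\mathcal L^\circ$ by functionals $\varphi_0$ and $\varphi_{j,i}$. By Jacobi's formula and (4.2), the derivative of $d$ in this direction is

$$
c_0\Delta(n)\Big(\varphi_0(\hat u)-\sum_{j,i}\varphi_{j,i}(\hat u)f_{j,i}(n)\Big).
$$

As $\varphi$ varies, $\varphi(\hat u)$ runs through the space $\mathcal W=\Pi_{k_1-1}/q_1+\Pi_{k_2-1}/q_2$. This space consists of all rational functions that are $O(n^{\delta_+})$ at infinity and whose poles are simple and lie at zeros of $q_1q_2$. We must show that

$$
\mathcal S=\mathcal W+\sum_{j,i}f_{j,i}\mathcal W
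$$

contains every rational function that is $O(n^{\delta_+})$ and whose poles lie at the nodes $s_{j,i}$ and have order at most $k_j$.

Each $f_{j,i}$ is bounded at infinity and has no pole other than $s_{j,i}$. Write $k=k_j$ and $n=s_{j,i}+\zeta$. Up to a nonzero constant, $\zeta^kf_{j,i}$ equals $\ell_j\big(q_j(s)(s-s_{j,i}-\zeta)^k/(s-s_{j,i})\big)$. Its value at $\zeta=0$ is $(k-1)!\,\lambda_j(s_{j,i})$. So for $j\ge3$ the pole has order exactly $k_j$.

For $j=1,2$ this value is zero. In that case $k\ge l_j+1\ge2$, and differentiating (4.1) shows that the coefficient of $\zeta$ is

$$
-k\,\ell_j\big(q_j(s)(s-s_{j,i})^{k-2}\big)=k\,(k-2)!\,\lambda_j'(s_{j,i})\ne0.\tag{4.3}
$$

So for $j=1,2$ the pole has order exactly $k_j-1$.

Now consider the following elements of $\mathcal S$:

$$
\frac{(n-s_{j,i})^c}{q_j(n)}f_{j,i}\quad(j\le2,\ 0\le c\le k_j-2),\qquad
\frac{(n-s_{j,i})^c}{q_1(n)}f_{j,i}\quad(j\ge3,\ 0\le c\le k_j-1).
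$$

The second family lies in $\mathcal S$ because $k_j\le k_1$. Each of these functions has a pole of exact order $k_j-c$ at $s_{j,i}$, and it differs from its principal part there by an element of $\mathcal W$. Together with $\mathcal W$, they therefore generate all the required partial fractions.

**Step 4: the degree of $H$ at $(\mathcal L^\circ,\mathcal R_0)$.** Let $p_y(s)=(s-y)^{m_1-1}/(m_1-1)!$. By (4.2),

$$
H_{11}=c_0\Delta(n)\,\hat u_1(x)\,\ell_1\Big(p_y-\sum_ip_y(s_{1,i})\psi_{1,i}\Big).
$$

Put $e=\deg\lambda_1=l_1+\delta_-$. The coefficient of $y^e$ in $p_y$ is a nonzero multiple of $s^{m_1-1-e}$. As $n\to\infty$, the $\psi_{1,i}$ tend to the Lagrange polynomials of the nodes $s_{1,i}$. Hence the coefficient of $y^e$ in the last factor tends to $\ell_1(q_1p)$, where $p$ has exact degree $k_1-1-e$.

Comparing coefficients in (4.1) shows that $\ell_1(q_1s^c)$ vanishes for $c<k_1-1-e$ and does not vanish for $c=k_1-1-e$. So the limit is nonzero.

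The coefficient of $x^{m_1-1}$ in $\hat u_1(x)$ is $1/((k_1-1)!\,q_1(n))$. It follows that the coefficient of $x^{m_1-1}y^e$ in $H_{11}$ has degree $\sigma-l_1$ in $n$. Thus $\deg H\ge\sigma+\delta_-+m_1-1$.

**Step 5: conclusion.** By Steps 1–3, the implicit function theorem solves $d=\eta f$ for a real $\mathcal L$ near $\mathcal L^\circ$. The nonzero coefficient of $H$ found in Step 4 stays nonzero by continuity. ∎

### 4.2 From boundary pairs to symbols

**Lemma 4.2.** *Let $\tau$ be unipotent of type $\mathbf m$ on $E$. For $1\le i\le N$, let $c_i,c_i'$ be functionals on $E$ and let $a_i,b_i\ge0$ be integers with $a_i+b_i\ge1$. Assume that*

1. *the functionals $c_i\tau^l$, $-a_i\le l<b_i$, form a basis of $E^*$;*
2. *the functionals $c_i'\tau^l$, $l\in\mathbb Z$, span $E^*$;*
3. *the pair $\mathcal L=(c_i\tau^l)_{-a_i\le l<0}$, $\mathcal R=(c_i'\tau^l)_{0\le l<b_i}$ is regular with exponent $\nu$.*

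*Then there is an $N\times N$ Laurent polynomial $A$ with $\kappa(T_n(A))\asymp n^\nu$, whose determinant vanishes on $\mathbb T$ only at $1$, with partial multiplicities $\mathbf m$. If $c_i'=c_i$ and $a_i+b_i=1$ for all $i$, then $T_n(A)$ can be taken block tridiagonal.*

*Proof.* Write $c=(c_i)$ and $c'=(c_i')$. For a sequence $x:\mathbb Z\to\mathbb C^N$, define states $y_k\in E$ by $c_i\tau^ly_k=x_i(k+l)$ for $-a_i\le l<b_i$. Define a Laurent polynomial $A_0$ by

$$
(L(A_0)x)_i(k)=x_i(k+b_i)-c_i\tau^{b_i}y_k.
$$

Then $(L(A_0)x)(k)=0$ if and only if $y_{k+1}=\tau y_k$. The two-sided solutions are therefore the polynomial sequences $(c\tau^ku)_k$ with $u\in E$. In particular, $\det A_0(t)\ne0$ for $t\ne0,1$.

We next construct a rational matrix function $F$ with three properties:

- $F^{-1}$ is a matrix polynomial that is invertible for $|t|\le1$;
- the off-diagonal entries of $F$ vanish at $0$ to order at least $b=\sum b_i$;
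- $L(F)$ maps $(c\tau^ku)_k$ to $(c'\tau^ku)_k$ for every $u\in E$.

If $c'=c$, take $F=I$. In general, regard $E^*$ as a module over the local ring $\mathcal O=\mathbb C[t]/(t-1)^{m_1}$, with $t$ acting by composition with $\tau^{-1}$. Both $c$ and $c'$ generate this module. Elementary operations reduce each of them to a minimal generating set followed by zeros. By Nakayama's lemma, the two tuples thus differ by an element of $GL_N(\mathcal O)$.

Write this element as a product of elementary and diagonal matrices. Lift the off-diagonal entry of each elementary factor to a polynomial divisible by $t^b$. Lift each entry of a diagonal factor to $1/p$, where $p$ is a polynomial without zeros in $|t|\le1$. To obtain $p$, write its prescribed jet at $1$ as the jet of $e^f$ with a polynomial $f$. Then take a Taylor polynomial of $e^f$ of high degree and restore the jet by a small correction of degree less than $m_1$. The product of the lifts is $F$.

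Put $A=A_0F^{-1}$. The map $u\mapsto(c'\tau^ku)_k$ identifies $E$ with $E_A$ and $\tau$ with the shift. By Lemma 2.1, $A$ has partial multiplicities $\mathbf m$. We now determine its boundary pair. Let $\xi$ have at most polynomial growth and put $x=L(F^{-1})\xi$.

Suppose that $\xi$ vanishes for $k<0$ and $L(A)\xi$ vanishes for $k\ge0$. Then $x$ vanishes for $k<0$, and there is a $u\in E$ with $x_i(k)=c_i\tau^ku$ for $k\ge-a_i$. Hence $\mathcal Lu=0$, and $\xi(k)-c'\tau^ku\to0$ as $k\to\infty$. If $u=0$, then $\xi=0$.

Suppose instead that $\xi$ vanishes for $k\ge0$ and $L(A)\xi$ vanishes for $k<0$. Then there is a $u\in E$ with $x_i(k)=c_i\tau^ku$ for $k<b_i$. The properties of $F$ give $\xi_i(k)=c_i'\tau^ku$ for $k<b_i$. Hence $\mathcal Ru=0$, and again $u=0$ implies $\xi=0$.

A nonzero polynomial sequence does not tend to zero, so $T(A)$ and $T(\tilde A)$ are injective on $X$. We have also shown that the two kernels of the boundary pair of $\{T_n(A)\}$ lie in $\ker\mathcal L$ and $\ker\mathcal R$. Their dimensions add up to at least $\beta$, while $\dim\ker\mathcal L+\dim\ker\mathcal R=\beta$ by regularity. Both inclusions are therefore equalities. Now (2.3) and Proposition 2.2(b) give $\kappa(T_n(A))\asymp n^\nu$.

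The last assertion is clear from the definition of $A_0$. ∎

### 4.3 Sharpness

**Theorem 4.3.** *For every list $\mathbf m$ with sum $\beta$ and every integer $\nu$ with $m_1\le\nu\le\nu^*(\mathbf m)$, there is a symbol $A(t)=\hat A_{-1}t^{-1}+\hat A_0+\hat A_1t$ with real $\beta\times\beta$ coefficients such that $\det A$ vanishes on $\mathbb T$ only at $1$, the partial multiplicities are $\mathbf m$, and*

$$
\kappa(T_n(A))\asymp n^\nu.
$$

*Proof.* It suffices to find a real pair with exponent $\nu$ and $d(0)\ne0$. Indeed, let $c=c'$ consist of the rows of $\mathcal L\tau$, with $(a_i,b_i)=(1,0)$, and the rows of $\mathcal R$, with $(a_i,b_i)=(0,1)$. The basis condition of Lemma 4.2 is then the condition $d(0)\ne0$.

For $\nu=m_1$, take $b=0$ and $\mathcal L=I$. Now let $\nu>m_1$, so that $g\ge2$. If $\varepsilon=0$, reorder $m_2,\dots,m_g$ so that $m_2$ is odd. Choose

$$
k_j=\lfloor m_j/2\rfloor+1\quad(j=1,2),\qquad k_j=\lceil m_j/2\rceil\quad(j\ge3).
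$$

For $j=1,2$ we have $\delta_j=1$ if $m_j$ is even and $\delta_j=0$ if $m_j$ is odd. Hence $\delta_+=\varepsilon$ and $\sigma=Q-\delta_1-\delta_2$, which gives

$$
\sigma+\delta_+\ge Q-1,\qquad \sigma+\delta_-+m_1=\nu^*(\mathbf m).
$$

Put $r=\nu^*(\mathbf m)-\nu$, so that $0\le r\le Q-1$. Apply Proposition 4.1 with $f=(n+1)^r$, $h=0$ and a small $\eta\ne0$. The resulting pair has $d(0)\ne0$, $\deg d=r$ and $\deg H\ge\nu^*(\mathbf m)-1$. By Proposition 3.1, the last inequality is an equality. The exponent is therefore $\nu$. ∎

**Corollary 4.4.** *Among rational symbols of arbitrary block size whose determinant has a single zero on $\mathbb T$, of order $\beta$, the largest exponent of polynomial growth is*

$$
\nu_\beta=\begin{cases}\beta&\text{if }\beta\le3,\\ (\beta^2+2\beta-4)/4&\text{if }\beta\ge4\text{ is even},\\ (\beta^2+2\beta-7)/4&\text{if }\beta\ge5\text{ is odd}.\end{cases}
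$$

*Proof.* By Theorems 3.2 and 4.3, we have to maximize $\nu^*(\mathbf m)$. For $g\ge2$ we have $4Q\le(\beta-1)^2+1$, and hence $Q\le\lfloor(\beta-1)^2/4\rfloor$. If $m_1\le\beta-2$, this gives $\nu^*(\mathbf m)\le\nu^*(\beta-1,1)$. For $\beta\ge2$ the maximum is thus the larger of $\beta$ and $\nu^*(\beta-1,1)$, which is the stated number. ∎

The blocks in Theorem 4.3 grow with $\beta$. The scalar law also fails for each fixed $N\ge2$.

**Theorem 4.5.** *Let $N\ge2$ and $\beta\ge2N$. There is an $N\times N$ Laurent polynomial $A$ whose determinant has a single zero on $\mathbb T$, of order $\beta$, such that*

$$
\kappa(T_n(A))\asymp n^\nu\quad\text{with}\quad\nu\ge N\beta-N^2+N-1.
$$

*In particular, for even $\beta\ge4$ the maximum $\nu_\beta$ is attained with $N=\beta/2$.*

*Proof.* Take $\mathbf m=(\beta-1,1)$ with $k:=k_1=\beta-N$, $l_1=N-1$, $k_2=1$ and $l_2=0$. Then $\delta_1=\beta-2N\ge0$ and $\delta_2=0$. For $f=1$ and small nonzero $\eta,h$, Proposition 4.1 gives a regular pair $(\mathcal L,\mathcal R_h)$ with exponent

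$$
\nu\ge(N-1)(\beta-N)+\beta-1=N\beta-N^2+N-1.
$$

Replacing $\tau$ by $\tau_h=e^{hD}$ only rescales the variables of $d$ and $H$, so the exponent is unchanged. We apply Lemma 4.2 to $\tau_h$.

Denote the $N$ rows of $\mathcal L$ by $\tilde c_1,\dots,\tilde c_N$, where $\tilde c_1$ is row $(1,1)$ and $\tilde c_2$ is row $0$. We claim that

$$
\tilde c_1,\ \tilde c_1D_h,\ \dots,\ \tilde c_1D_h^{k-1},\quad \tilde c_2,\ \tilde c_2D_h,\quad \tilde c_3,\ \dots,\ \tilde c_N
$$

form a basis of $E^*$. By continuity, it suffices to check this at $\mathcal L=\mathcal L^\circ$ and $h=0$.

There, a common null vector $u$ has $u_1$ proportional to $p(s)=q_1(s)(s-s_{1,1})^{k-1}$. It also satisfies $u_2=\ell_1(u_1)$ and $\ell_1(u_1')=0$. So we need $\ell_1(p')\ne0$. For $N=2$ we have $p'=kq_1(s)(s-s_{1,1})^{k-2}$, and (4.3) applies. For $N\ge3$ we have $p'(s_{1,2})\ne0$, so $p'\notin q_1\Pi_{k-1}$. In that case we choose the extension of $\ell_1$ at the outset so that $\ell_1(p')\ne0$.

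Now put $c_i=\tilde c_i\tau_h$ and $a_i=1$ for all $i$, and $(b_1,\dots,b_N)=(k-1,1,0,\dots,0)$. The claim gives assumption 1 of Lemma 4.2. Finally, put

$$
c_1'u=u_1(0),\qquad c_2'u=(D_h^{k-1}u_1)(0)-u_2,\qquad c_i'=0\quad(i\ge3).
$$

Assumption 2 holds, and the pair in assumption 3 has the same kernels as $(\mathcal L,\mathcal R_h)$. The lemma gives the required symbol. ∎

## 5 Examples and space-time IgA matrices

**Case $\mathbf m=(2,2)$.** Here $\nu^*=3$, and an extremal example can be inverted by hand. Let

$$
A(t)=\begin{pmatrix}(1-t)^2&(1-t)(1-t^{-1})\\0&(1-t^{-1})^2\end{pmatrix},\qquad J=T_n(1-t).
$$

With $e$ the first unit vector, $T_n(A)$ is permutation similar to

$$
\begin{pmatrix}J^2&JJ^\top+ee^\top\\0&(J^\top)^2\end{pmatrix}.
$$

The diagonal blocks of the inverse have norm $O(n^2)$. Its upper right block has the entries $-\min(j,k)-jk$ for $1\le j,k\le n$. Hence $\|T_n^{-1}(A)\|\sim n^3/3$.

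**Case $\mathbf m=(3,1)$.** Here $\nu^*=5$. The symbol (1.1) equals $(I-t\tau)\operatorname{diag}(t^{-1},t^{-1},1,1)$, where

$$
\tau=\begin{pmatrix}2&1&1&1\\1&1&1&0\\-1&-1&0&-1\\1&0&1&1\end{pmatrix}
$$

is unipotent of type $(3,1)$. It is the block tridiagonal symbol of Lemma 4.2 for the pair in which $\mathcal R$ and $\mathcal L$ select the first two and the last two coordinates, respectively. The upper left $2\times2$ block of $\tau^n$ is

$$
B_n=\begin{pmatrix}1+n^2&n\\n&1\end{pmatrix},
$$

so $d=\pm1$. The upper left block of $\tau^x(I-\Theta_n)\tau^{-y}$ is $B_xB_n^{-1}B_{n-y}$. Its first entry has the leading part $xy(n-x)(n-y)$, of degree $4$. Thus $\kappa(T_n(A))\asymp n^5$.

The next statement identifies when the partial multiplicities determine the exponent.

**Corollary 5.1.** *For rational symbols whose determinant has a single zero on $\mathbb T$, the list $\mathbf m$ admits only one exponent of polynomial growth if and only if $g=1$, $\mathbf m=(1,\dots,1)$ or $\mathbf m=(2,1,\dots,1)$. This includes every list with $\beta\le3$. The exponent is then $m_1$, whatever the corner corrections.*

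*Proof.* These are exactly the lists with $\nu^*(\mathbf m)=m_1$. Apply Theorems 3.2 and 4.3. ∎

**Remark 5.2.** For splines of degree $3$ and regularity $1$, the analysis in [2, Section 5] replaces the actual IgA matrices by pure block Toeplitz matrices. After adjoining a diagonal entry $1$, the actual matrices have the form (2.1). For the parameters of type $(2,2,1)$ in [2], the determinant has two zeros on $\mathbb T$, counted with multiplicity, so $\nu^*(\mathbf m)=m_1$.

Hence the replacement cannot change the exponent as long as both sequences are in the polynomial regime. The exponent is $1$, in the sense of Theorem 3.3, when the two zeros are distinct. It is $m_1\le2$ when they coincide. Our theorems do not decide which regime occurs for these matrices, so they do not settle the question in [2, Remark 4.3].

## 6 Conclusions

For rational symbols whose determinant has a single zero on the unit circle, we have shown the following.

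- The exponents of polynomial growth compatible with partial multiplicities $\mathbf m$ are exactly $m_1,m_1+1,\dots,\nu^*(\mathbf m)$, when the block size is unrestricted.
- The scalar law $n^\beta$ survives when the kernel at the zero is one-dimensional. A two-dimensional kernel already permits exponents of size $\beta^2/4$.
- For every $\beta\ge4$, exponents larger than $\beta$ occur with $2\times2$ blocks.

Two problems remain open. The first is the largest exponent for a fixed block size $N\ge2$ and $\beta>2N$. It lies between $N\beta-N^2+N-1$ and $\nu_\beta$, and we do not know whether it is $O(N\beta)$. The second is the exact set of exponents for several zeros at prescribed positions. Theorem 3.3 bounds this set, and we expect the exact answer to depend on the multiplicative relations among the zeros.
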